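# Pricing the Accuracy-Robustness Trade-Off in Samples: Mixing Is Asymptotically Minimax Optimal for Finite Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixing an accurate pre-trained classifier with a robust one works well when the robust model is unsure of its own mistakes. We determine how much data is needed to guarantee a good outcome. A learner receives an arbitrary classifier $g$ and a class of at most $2^B$ models, one of which has robust error at most $\eta$. In expectation, it must have robust error at most $\rho$ and lose at most $\gamma$ of the clean accuracy of $g$, where $0<\gamma\le\rho<1/2$. For $\eta<\gamma/(1-\rho+\gamma)$, we prove that the worst-case sample complexity is $(1+o(1))B/\Psi$ as $B\to\infty$, with an explicit constant $\Psi$. A convex combination of $g$ and an ensemble attains this bound for any number of classes and any attack model. No other use of $g$ does better, even for linear models under $\ell_p$ attacks. For two classes, and in the worst case over attack models, we extend this optimality to model classes that have a trade-off of their own. Finally, for $\eta=0$ and $\rho\le1/7$, a perfect $g$ saves only a factor of order $\log(2\rho/\gamma)$ in data until $\rho/\gamma$ reaches about $2^B$, and losing no accuracy takes $\Theta(2^B/\rho)$ samples. Our guarantees are statistical, not computational.

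## 1 Introduction

Classifiers in safety-critical control must be accurate on ordinary inputs and withstand adversarial perturbations. Large pre-trained networks meet the first requirement, and adversarially trained networks address the second. Bai et al. (2024a) proposed to average the output probabilities of one model of each kind. They traced the success of this *mixed classifier* to a confidence property: the robust model tends to be confident when correct under attack, and unconfident when wrong on clean data. They also observed that the mixture can profit from pre-training. Their analysis, like that of its successors (Bai et al., 2024b,c), takes the confidence of the robust model as given.

A separate line of work asks why accuracy and robustness conflict. For some distributions the conflict is inherent (Tsipras et al., 2019). However, the classes in common benchmarks are well separated (Yang et al., 2020), and limited data can create a trade-off by itself (Schmidt et al., 2018; Raghunathan et al., 2020). Suppose, then, that a highly accurate classifier is available for free. How many samples are needed to become robust without giving that accuracy away, and is mixing the best way to use it?

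This work answers both questions in the worst case over classes of at most $2^B$ models, such as networks whose weights fit in $B$ bits. Let $\rho$ be the permitted robust error and $\gamma$ the permitted loss of clean accuracy, with $\gamma\le\rho<1/2$.

- **An exact law.** Suppose that some model in the class has robust error at most $\eta<\gamma/(1-\rho+\gamma)$. Theorem 1 gives the sample complexity as $B\to\infty$, including the leading constant. The mixed classifier attains it, with no confidence property assumed. Above this threshold on $\eta$, no sample size suffices.
- **Classes with their own trade-off.** For two labels, Theorem 2 allows separate positive bounds on the clean and robust errors of the best model. In the worst case over attack models, the constant is a minimum mutual information, and mixing with one threshold per label is optimal.
- **The worth of pre-training.** For $\eta=0$ and $\rho\le1/7$, Theorem 3 shows that the sample complexity has order $\min\{B/(\gamma\log(2\rho/\gamma)),\,2^B/\rho\}$ for every $B$.

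For comparison, when $\eta=0$, a learner that must return a single model from the class needs $(1-o(1))B/(2\gamma)$ samples. Thus mixing saves an unbounded factor as $\gamma\to0$, but this factor is only logarithmic, and no method saves more.

Note that these are minimax statements. Particular classes and distributions can be much easier. Our learners keep a weight for every model and are not claimed to be efficient.

## 2 Background and Related Works

### 2.1 Notations

We write $[c]=\{1,\dots,c\}$ for the label set, and use $\{0,1\}$ when there are two labels. The function $\log$ has base 2, and $H$ is the binary entropy. An *attack map* assigns to each input $x$ a set $U(x)\ni x$. An $\ell_p$ attack has $U(x)=\{x+\delta:\|\delta\|_p\le\epsilon\}$. All events below are assumed measurable.

A classifier $f$ *fails* at $(x,y)$ if $f(x')\ne y$ for some $x'\in U(x)$. Its robust error $R_U(f)$ is the probability of failure, and its clean error is $R_0(f)=\mathbb P[f(X)\ne Y]$. The pre-trained classifier is denoted by $g$. We say that $f$ *does harm* at $(x,y)$ if $f(x)\ne y=g(x)$. The probability of harm bounds $R_0(f)-R_0(g)$ from above.

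### 2.2 Related Sample Complexity Results

Montasser et al. (2019) proved that VC classes are robustly learnable for every attack map, and Hanneke and Shaeiri (2026) obtained the optimal rates up to constants. These results concern the robust error alone. Zhang et al. (2026) showed that clean and adversarial minimax rates can be incompatible in a nonparametric model. Raghunathan et al. (2020) showed that self-training with unlimited unlabeled data removes the trade-off in noiseless linear regression. In comparison, we count all samples, give the learner an accurate model, and find the exact constant for the two requirements together.

Deferring to $g$ resembles abstaining (Chow, 1970; El-Yaniv and Wiener, 2010). Abstention based on a weighted vote was studied by Freund et al. (2004) and Neu and Zhivotovskiy (2020), and reliable prediction under attack by Balcan et al. (2023). The closest works are Sayedi et al. (2010) and Zhang and Chaudhuri (2016), who trade mistakes against abstentions in online learning without attacks. The upper bound in Theorem 3 adapts the voting argument of Sayedi et al. and the enumeration argument of Li et al. (2008).

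We also borrow the exponential-weights potential, and the use of random experts to prove its tightness, from Cesa-Bianchi et al. (1997) and Vovk (1998). Lemma 3 uses progressive validation (Blum et al., 1999), and Lemma 4 is a soft-covering argument in the spirit of Han and Verdú (1993). Our setting adds three difficulties. One deterministic classifier must be correct on a whole attack set, two error constraints must hold separately, and the lower bound must survive i.i.d. data and full knowledge of a perfect $g$.

### 2.3 The Mixed Classifier

Let $h$ map inputs to probability vectors. The mixed classifier of Bai et al. (2024a) is
$$
f^\alpha(x)=\arg\max_{i\in[c]}\ \big\{(1-\alpha)\,\mathbb I(g(x)=i)+\alpha h_i(x)\big\},\qquad \alpha\in[0,1]. \tag{1}
$$
Here $g$ is one-hot encoded, as in Bai et al. (2024c), and ties are broken arbitrarily.

For two labels and $\alpha\ge1/2$, rule (1) outputs a label $i$ if $h_i(x)$ exceeds $1/(2\alpha)$, and follows $g$ otherwise, up to ties. If each label has its own threshold, we call the rule a *two-threshold mixed classifier*.

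## 3 Using an Ensemble as the Robust Base Classifier

Fix an input space, an attack map, and a class $\mathcal F$ of at most $2^B$ classifiers, where $B$ is a positive integer. A *task* consists of a data distribution and an arbitrary classifier $g$.

**Assumption 1.** Some $f^\star\in\mathcal F$ satisfies $R_0(f^\star)\le\eta_0$ and $R_U(f^\star)\le\eta$.

When $\eta_0=\eta$, the first condition is redundant.

**Definition 1.** A *learner* knows $U$, $\mathcal F$, $g$ and the numerical parameters. It receives $n$ i.i.d. labeled samples and outputs any classifier $\hat f$. It *meets* $(\gamma,\rho)$ if, on every task satisfying Assumption 1,
$$
\mathbb E\,R_0(\hat f)\le R_0(g)+\gamma\qquad\text{and}\qquad \mathbb E\,R_U(\hat f)\le\rho .
$$
The *sample complexity* $N(B)$ is the least $n$ for which such a learner exists for every input space, attack map and class. It is infinite if there is no such $n$.

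The expectations cover the sample and the learner's coins. The output $\hat f$ is deterministic and known to the attacker.

An *ensemble* is given by a probability vector $w$ on $\mathcal F$, and has outputs $h_i(x)=\sum_f w_f\,\mathbb I(f(x)=i)$. Let $P(x,y)$ be the total weight of the models that do not fail at $(x,y)$.

**Lemma 1.** *Let $h$ be an ensemble, $\alpha\in[1/2,1]$ and $t=1/(2\alpha)$. Then $f^\alpha$ fails at $(x,y)$ only if $P(x,y)\le t$, and does harm only if $P(x,y)\le1-t$.*

*Proof.* For $x'\in U(x)$ and $i\ne y$, we have $h_y(x')-h_i(x')\ge2P-1$. Hence the score of $y$ in (1) exceeds that of $i$ by at least $\alpha(2P-1)-(1-\alpha)=2\alpha(P-t)$. If $x'=x$ and $g(x)=y$, the gap is at least $\alpha(2P-1)+(1-\alpha)=2\alpha(P-1+t)$. ∎

The first claim is the margin lemma of Bai et al. (2024a), specialized to ensembles. Intuitively, we want $P$ to be usually close to 1 and almost never close to 0. A logarithmic loss rewards exactly this behavior.

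### 3.1 Learning the Confidence Property

For $\kappa\ge1$, $\theta=1/(1+\kappa)$ and $0<D<\theta$, define
$$
\varphi(P)=\log\frac{1-D}{D+(1-2D)P},\qquad K=H(\theta)+\log(1-D).
$$
The function $\varphi$ is strictly decreasing, with $\varphi(1)=0$. Moreover, $0<K\le\varphi(1/2)$, because $-\log(1-D)\le H(D)<H(\theta)\le1$.

**Lemma 2.** *Fix an ensemble and write $P=P(x,y)$.*

*(i) There is a random $\alpha\in[1/2,1]$ such that, for all $(x,y)$,*
$$
\mathbb P[f^\alpha\text{ fails}]+\kappa\,\mathbb P[f^\alpha\text{ does harm}]\le\varphi(P)/K .
$$

*(ii) If $\kappa=1$, there is a random ensemble of one or three models whose mixed classifier with $\alpha=1$ fails at each $(x,y)$ with probability at most $\varphi(P)/(2K)$.*

*Proof.* (i) Let $V$ be uniform on $[0,1]$. Set $t=\varphi^{-1}(KV)\in[1/2,1]$ and $\alpha=1/(2t)$. By Lemma 1, the left-hand side is at most
$$
\min\{1,\varphi(P)/K\}+\kappa\max\{0,\,1-\varphi(1-P)/K\}.
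$$
If the second term vanishes, we are done. Otherwise, it suffices to show that $\varphi(P)+\kappa\varphi(1-P)\ge(1+\kappa)K$. With $\tilde P=D+(1-2D)P$, this inequality reads
$$
-\theta\log\tilde P-(1-\theta)\log(1-\tilde P)\ge H(\theta),
$$
which is Gibbs' inequality.

(ii) Put $s=1-2D$, $v=2P-1$ and $\psi(z)=z-\ln(1+z)$. Let $q=2\psi(s)/\ln(1+s)$. Since $\ln(1+s)\ge s\ln2$, we have $q\in[0,1]$. Draw three independent models from $w$ with probability $q$, and one model otherwise. Give the drawn models equal weights.

Their vote can fail only if a majority of them fail. This has probability
$$
\frac{1-v}{2}-\frac{q(v-v^3)}{4}=\frac12-\frac{sv-v^3\psi(s)}{2\ln(1+s)} .
$$
On the other hand,
$$
\frac{\varphi(P)}{2K}=\frac12-\frac{sv-\psi(sv)}{2\ln(1+s)} .
$$
The identity $\psi(z)=z^2\int_0^1\frac{u\,du}{1+zu}$ gives $\psi(sv)\ge v^2\psi(s)\ge v^3\psi(s)$ for $v\in[-1,1]$, which proves the claim. ∎

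Lemma 2 controls weighted sums of the two errors. The next lemma turns such bounds into separate guarantees.

A *sequential rule* produces, for each $i\in[n]$, a random classifier $f_i$ from the first $i-1$ samples. Let $\hat\rho$ and $\hat\gamma$ be the averages over $i$ of the probabilities that $f_i$ fails and does harm at $(x_i,y_i)$, respectively. These probabilities are over the coins of the rule, so the learner can compute them.

**Lemma 3.** *Let $\gamma',\rho'\in[0,1]$, and let a sequential rule be given for each $\lambda\in\{0,1/J,\dots,1\}$. Suppose that on every task satisfying Assumption 1, with probability at least $1-\beta$, all these rules satisfy*
$$
\lambda\hat\rho_\lambda+(1-\lambda)\hat\gamma_\lambda\le\lambda\rho'+(1-\lambda)\gamma'. \tag{2}
$$
*Then a learner that outputs one of their classifiers meets $(\gamma'+\Delta,\rho'+\Delta)$, where $\Delta=1/J+\beta+(J+1)/\sqrt n$.*

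*Proof.* The learner chooses a distribution over the rules that minimizes $\max\{\hat\rho-\rho',\hat\gamma-\gamma'\}$, with both quantities averaged under that distribution. It draws a rule and a uniform index $i$, and outputs that rule's $f_i$.

Every number in $[0,1]$ is within $1/(2J)$ of a grid point. Hence, by the minimax theorem, the minimum is at most $1/J$ whenever (2) holds. It is always at most 1.

Each $\hat\rho_\lambda$ differs from the average robust error of $f_1,\dots,f_n$ by an average of $n$ martingale differences bounded by 1. The expected absolute difference is therefore at most $1/\sqrt n$. The same holds for $\hat\gamma_\lambda$ and the probability of harm. Summing over the $J+1$ rules completes the proof. ∎

### 3.2 A Limit for All Learners

Our lower bounds enlarge a small example into a hard learning problem.

**Definition 2.** A *prototype* $T$ consists of a finite input space with an attack map, a binary label for each input, and a joint distribution of an input $X$ and a random binary classifier $F$. Let $Y$ be the label of $X$, and put
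$$
I(T)=I(F;X),\qquad e_0(T)=\mathbb P[F(X)\ne Y],\qquad e(T)=\mathbb P[F\text{ fails at }(X,Y)],
$$
where the mutual information is in bits. The prototype is *hard for* $(\gamma,\rho)$ if no random classifier independent of $X$ has expected clean error at most $\gamma$ and expected robust error at most $\rho$.

Let $v_\lambda(T)=\min_f\{\lambda R_U(f)+(1-\lambda)R_0(f)\}$, where $f$ ranges over all classifiers. By the minimax theorem, $T$ is hard exactly when $v_\lambda(T)>\lambda\rho+(1-\lambda)\gamma$ for some $\lambda\in[0,1]$.

**Lemma 4.** *If $T$ is hard for $(\gamma,\rho)$, $e_0(T)\le\eta_0$ and $e(T)\le\eta$, then $\limsup_{B\to\infty}B/N(B)\le I(T)$.*

*Proof.* Let $\tau=\lceil\log B\rceil$, $m=2^\tau$ and $k=\lfloor B/\tau\rfloor$. An input is a triple $(b,u,x)$, where $b\in[k]$, $u=(u_1,\dots,u_m)$ is a list of possible values of $F$, and $x$ is an input of $T$. Attacks act on $x$ only. The class consists of the $m^k\le2^B$ models
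$$
f_j(b,u,x)=u_{j_b}(x),\qquad j\in[m]^k .
$$

Write $p(\cdot)$ for the law of $X$ and $p(\cdot\mid F)$ for its conditional law. In task $j$, the block $b$ is uniform, the $u_l$ are independent copies of $F$, and $x\sim p(\cdot\mid u_{j_b})$. The label is that of $x$, and $g$ returns this label. Thus $g$ is perfect and does not depend on $j$, and $f_j$ satisfies Assumption 1. Outputs other than 0 and 1 cannot help the learner.

Draw $j$ uniformly. Fix $L>I(T)$, a sample size $n\le B/L$, and a block $b$. The posterior of $j_b$ is $\pi_l=\Lambda_l/(m\bar\Lambda)$, where
$$
\Lambda_l=\prod_{i:\,b_i=b}\frac{p(x_i\mid u_{i,l})}{p(x_i)},\qquad \bar\Lambda=\frac1m\sum_l\Lambda_l .
$$

The variable $\log\Lambda_{j_b}$ is a sum of $n$ independent terms, each with mean $I(T)/k$ and second moment $O(1/k)$. Its mean is at most $(I(T)/L+o(1))\tau$, and its variance is $O(\tau)$. Put $\zeta=(1-I(T)/L)/2$. By Chebyshev's inequality, $\Lambda_{j_b}\le m^{1-\zeta}$ with probability $1-o(1)$.

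Next, $\bar\Lambda$ is the density of the sample with respect to the law in which the $x_i$ of block $b$ are redrawn independently from $p$. Hence $\mathbb P[\bar\Lambda\le m^{-\zeta/2}]\le m^{-\zeta/2}$. The two estimates give
$$
\mathbb E\sum_l\pi_l^2=\mathbb E\,\pi_{j_b}\to0 .
$$

Given the sample and a fresh pair $(b,u)$, the fresh $x$ has law $\sum_l\pi_l\,p(\cdot\mid u_l)$. The $u_l$ are independent of each other and of the sample. Given the sample, each entry of this law therefore has mean $p(x)$ and variance at most $\sum_l\pi_l^2$. Its expected total variation distance from $p$ tends to zero.

Since $\hat f(b,u,\cdot)$ is a classifier on $T$, it follows that
$$
\mathbb E\big[\lambda R_U(\hat f)+(1-\lambda)R_0(\hat f)\big]\ge v_\lambda(T)-o(1).
$$
Taking a $\lambda$ that witnesses hardness shows that $N(B)>B/L$ for all large $B$. ∎

Intuitively, each sample reveals about $I(T)$ of the $B$ bits that describe the good model. Until nearly all of them are revealed, the sample does not help to predict a new input.

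### 3.3 Exact Sample Complexity

**Theorem 1.** *Let $c\ge2$, $0<\gamma\le\rho<1/2$ and $\eta_0=\eta\ge0$. If $\eta<\gamma/(1-\rho+\gamma)$, then $N(B)=(1+o(1))B/\Psi$ as $B\to\infty$, where*
$$
\Psi=\Psi(\gamma,\rho,\eta)=\min_{1\le\kappa\le(1-\rho)/\gamma}\ (\rho+\kappa\gamma)\left[H\!\left(\frac1{1+\kappa}\right)-H\!\left(\frac{\eta}{\rho+\kappa\gamma}\right)\right]>0. \tag{3}
$$
*The upper bound is attained by a learner that outputs a mixed classifier (1) with $h$ an ensemble. The lower bound holds for $\ell_p$ attacks with any $p\in[1,\infty]$ and $\epsilon>0$, even if $R_0(g)=0$ and $g$ and all models are linear classifiers in dimension $O(B^2)$.*

*If $\eta>\gamma/(1-\rho+\gamma)$, then $N(B)=\infty$.*

*Proof.* The ratio $(\rho+\kappa\gamma)/(1+\kappa)$ is nonincreasing in $\kappa$, and equals $\gamma/(1-\rho+\gamma)$ at the largest $\kappa$ in (3). In the first case we therefore have $\eta/(\rho+\kappa\gamma)<1/(1+\kappa)\le1/2$ throughout, so $\Psi>0$.

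*Upper bound.* Fix $0<L<\Psi$ and let $n=\lceil B/L\rceil$. By continuity, there are $\gamma'<\gamma$, $\rho'<\rho$ and $\eta'>\eta$ that satisfy the same hypotheses and have $\Psi(\gamma',\rho',\eta')>L$. With probability $1-o(1)$, uniformly over tasks, $f^\star$ fails on at most $\eta'n$ samples. On this event we establish (2) for each $\lambda$. Write $\kappa=(1-\lambda)/\lambda\in[0,\infty]$.

If $\kappa>(1-\rho')/\gamma'$, the rule always outputs $g$, which is (1) with $\alpha=0$. Then $\hat\rho\le1$ and $\hat\gamma=0$, so (2) holds.

If $1\le\kappa\le(1-\rho')/\gamma'$, put $a=\rho'+\kappa\gamma'$, $\theta=1/(1+\kappa)$ and $D=\eta'/a<\theta$. Start with weight 1 on each model, and multiply it by $D/(1-D)$ whenever the model fails on a sample. Let $P_i$ be the value of $P(x_i,y_i)$ under the normalized weights before sample $i$. That sample multiplies the total weight by $2^{-\varphi(P_i)}$. Comparing the final total with the weight of $f^\star$ gives
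$$
\frac1n\sum_i\varphi(P_i)\le L+\eta'\log\frac{1-D}{D}\le a\Big[H(\theta)-H(D)+D\log\frac{1-D}{D}\Big]=aK. \tag{4}
$$
Applying Lemma 2(i) to each of these ensembles yields $\hat\rho+\kappa\hat\gamma\le a$, which is (2).

If $\kappa<1$, use the weights for $\kappa=1$ and apply Lemma 2(ii). Harm implies failure, so (4) gives $\hat\gamma\le\hat\rho\le(\rho'+\gamma')/2$. Since $\gamma'\le\rho'$ and $\kappa<1$, this implies $\hat\rho+\kappa\hat\gamma\le\rho'+\kappa\gamma'$.

Lemma 3, with a large fixed $J$, now gives a learner that meets $(\gamma,\rho)$ for all large $B$.

*Lower bound.* Take $a\in(0,1]$, $\kappa\ge1$, $\theta=1/(1+\kappa)$ and $D\in[0,\theta]$ with $D<1/2$. Consider a prototype with inputs $o,x^0,x^1$, labeled $0,0,1$. Let $U(o)=\{o\}$ and $U(x^0)=U(x^1)=\{x^0,x^1\}$.

The classifier $F$ equals 0 at $o$, and equals a common bit $\omega\sim\mathrm{Bernoulli}\big(\frac{\theta-D}{1-2D}\big)$ at $x^0$ and $x^1$. With probability $1-a$, independently of $\omega$, let $X=o$. Otherwise, let $X=x^Y$, where $Y$ is $\omega$ flipped with probability $D$. In the latter case $Y\sim\mathrm{Bernoulli}(\theta)$, so
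$$
e_0=e=aD,\qquad I=a\,[H(\theta)-H(D)].
$$

A classifier that separates $x^0$ from $x^1$ fails at both. One that does not has both errors at least $a\theta$. In either case $R_U+\kappa R_0\ge a$, so the prototype is hard if $\rho+\kappa\gamma<a$.

Start from a minimizer $\kappa$ of (3) and $a=\rho+\kappa\gamma$. If $\kappa>1$, decrease $\kappa$ slightly while keeping $a$ fixed. If $\kappa=1$, then $a<1$, and we increase $a$ slightly. With $D=\eta/a$, this gives hard prototypes with $I$ arbitrarily close to $\Psi$, and Lemma 4 applies.

To realize these tasks in $\mathbb R^{km+1}$, identify each $u_l$ with its bit $\omega$. Send $(b,u,o)$ to the origin. Send $(b,u,x^y)$ to the vector $z$ with $3k\epsilon\,u$ in block $b$, zeros in the other blocks, and $\epsilon y$ in the last coordinate. Take
$$
g(z)=\mathbb I(z_{\rm last}>\epsilon/2),\qquad f_j(z)=\mathbb I\Big(\sum_b z_{b,j_b}>3k\epsilon/2\Big).
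$$
An attack changes the sum by at most $k\epsilon$, so $R_U(f_j)=aD\le\eta$ on task $j$. The embedding sends attack sets into $\epsilon$-balls. A learner for the embedded tasks would therefore give a learner for the original ones.

Finally, suppose that $\eta>\gamma/(1-\rho+\gamma)$. Take $a=1$ and $D=\theta$ strictly between $\gamma/(1-\rho+\gamma)$ and $\min\{\eta,1/2\}$. The prototype is hard and $F$ is deterministic. It is then itself a task satisfying Assumption 1 on which no learner meets $(\gamma,\rho)$. ∎

The threshold on $\eta$ is the inherent trade-off found by Tsipras et al. (2019). Theorem 1 gives the price in samples of the targets on its feasible side.

We remark on three features of the lower bound. First, $g$ labels all samples correctly, so the bound applies to the total number of labeled and unlabeled samples. Second, the last coordinate can be scaled down, so the bound persists when the learner only has to resist attacks of an arbitrarily small positive radius. Third, let $\eta=0$, $\theta=1/2$, and take $a$ slightly above $2\gamma$. Both values of $F$ have clean error $a/2>\gamma$ under the marginal law of $X$. The proof of Lemma 4 then shows that a learner whose output belongs to $\mathcal F$ needs $(1-o(1))B/(2\gamma)$ samples. This includes self-training with labels supplied by $g$.

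We now move on to classes in which even the best model has a large robust error, but a smaller clean error.

**Theorem 2.** *Let $c=2$, $0<\gamma\le\rho<1/2$ and $0<\eta_0\le\eta$. Define*
$$
\Psi^\star=\inf\{I(T):\ T\text{ is hard for }(\gamma,\rho),\ e_0(T)\le\eta_0,\ e(T)\le\eta\}.
$$
*Then $B/N(B)\to\Psi^\star$, where $N(B)$ is the worst case over all attack maps as in Definition 1. If $\Psi^\star>0$, then $(1+o(1))B/\Psi^\star$ samples suffice for a learner that outputs a two-threshold mixed classifier with $h$ an ensemble.*

The proof is given in Appendix A. By Pinsker's inequality, $\Psi^\star>0$ whenever $\gamma>\eta_0$ and $\rho>\eta$: if $I(T)$ is small, an independent copy of $F$ meets the targets. We do not claim that $\ell_p$ attacks attain the lower bound in this theorem.

The preceding theorems fix the targets and let $B$ grow. Our last result holds for every $B$ and includes the goal of losing no accuracy at all.

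**Theorem 3.** *Let $c\ge2$, $\eta_0=\eta=0$, $0<\rho\le1/7$ and $0\le\gamma\le\rho$. Then $N_0/84\le N(B)\le\lceil4N_0\rceil$, where*
$$
N_0=\min\left\{\frac{B}{\gamma\log(2\rho/\gamma)},\ \frac{2^B}{\rho}\right\}
$$
*and the first term is infinite for $\gamma=0$. The upper bound is attained by (1) with a data-independent $\alpha$. The lower bound holds for linear classifiers under any $\ell_p$ attack with $\epsilon>0$, with $R_0(g)=0$.*

The proof is given in Appendix B.

## 4 Numerical Illustration

The following table evaluates (3) for $\eta=0$ and $\rho=0.4$. Its entries are asymptotic numbers of samples per bit of model description.

| Permitted accuracy loss $\gamma$ | Mixed classifier, $1/\Psi$ | Lower bound for a single model, $1/(2\gamma)$ |
|---|---|---|
| 0.05 | 2.56 | 10 |
| 0.01 | 8.29 | 50 |
| 0.001 | 56.3 | 500 |

The gap comes from the confidence of the ensemble. When the threshold $t$ is close to 1, the mixture overrules a correct $g$ only if almost all surviving models fail. A sample of this kind removes many bits of uncertainty at once, so it can occur only rarely.

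## 5 Conclusions

This work determines how much data it takes, in the worst case over finite model classes, to become robust while keeping the accuracy of a pre-trained model. In the regimes covered by Theorems 1 and 2, mixing that model with an ensemble is asymptotically optimal among all learners, including the leading constant. The confidence property that mixing relies on can therefore be learned. Its worst-case benefit is limited, however: even when the class contains a perfectly robust model, losing no accuracy can require a number of samples exponential in $B$. Efficient learners, exact constants for high-probability guarantees, and the $\ell_p$ analogue of Theorem 2 remain open.

## References

- Y. Bai, B. G. Anderson, S. Sojoudi (2024a). Mixing classifiers to alleviate the accuracy-robustness trade-off. *L4DC*. arXiv:2311.15165.
- Y. Bai, B. G. Anderson, A. Kim, S. Sojoudi (2024b). Improving the accuracy-robustness trade-off of classifiers via adaptive smoothing. *SIAM J. Math. Data Sci.*
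- Y. Bai, M. Zhou, V. M. Patel, S. Sojoudi (2024c). MixedNUTS: Training-free accuracy-robustness balance via nonlinearly mixed classifiers. *TMLR*.
- M.-F. Balcan, S. Hanneke, R. Pukdee, D. Sharma (2023). Reliable learning in challenging environments. *NeurIPS*.
- A. Blum, A. Kalai, J. Langford (1999). Beating the hold-out: Bounds for K-fold and progressive cross-validation. *COLT*.
- N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire, M. Warmuth (1997). How to use expert advice. *J. ACM*.
- C. K. Chow (1970). On optimum recognition error and reject tradeoff. *IEEE Trans. Inf. Theory*.
- R. El-Yaniv, Y. Wiener (2010). On the foundations of noise-free selective classification. *JMLR*.
- Y. Freund, Y. Mansour, R. Schapire (2004). Generalization bounds for averaged classifiers. *Ann. Statist.*
- T. S. Han, S. Verdú (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory*.
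- S. Hanneke, A. Shaeiri (2026). Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.
- L. Li, M. Littman, T. Walsh (2008). Knows what it knows: A framework for self-aware learning. *ICML*.
- O. Montasser, S. Hanneke, N. Srebro (2019). VC classes are adversarially robustly learnable, but only improperly. *COLT*.
- G. Neu, N. Zhivotovskiy (2020). Fast rates for online prediction with abstention. *COLT*.
- A. Raghunathan, S. M. Xie, F. Yang, J. Duchi, P. Liang (2020). Understanding and mitigating the tradeoff between robustness and accuracy. *ICML*.
- A. Sayedi, M. Zadimoghaddam, A. Blum (2010). Trading off mistakes and don't-know predictions. *NeurIPS*.
- L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, A. Madry (2018). Adversarially robust generalization requires more data. *NeurIPS*.
- D. Tsipras, S. Santurkar, L. Engstrom, A. Turner, A. Madry (2019). Robustness may be at odds with accuracy. *ICLR*.
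- V. Vovk (1998). A game of prediction with expert advice. *J. Comput. Syst. Sci.*
- Y.-Y. Yang, C. Rashtchian, H. Zhang, R. Salakhutdinov, K. Chaudhuri (2020). A closer look at accuracy vs. robustness. *NeurIPS*.
- C. Zhang, K. Chaudhuri (2016). The extended Littlestone's dimension for learning with mistakes and abstentions. *COLT*.
- Y. Zhang, J. Peng, Y. Yang (2026). Nonparametric classification under adversarial attacks: Decision-boundary geometry and optimal rates. arXiv:2611.19347.

## Appendix A. Proof of Theorem 2

Lemma 4 gives $\limsup B/N(B)\le\Psi^\star$. The prototype in the proof of Theorem 1 with $a=1$, $\theta=1/2$ and $D=0$ shows that $\Psi^\star\le1$. It remains to show that $n=\lceil B/L\rceil$ samples suffice for every fixed $0<L<\Psi^\star$ and all large $B$.

**Step 1: creating slack.** Choose $0<\zeta<\gamma$ with $L+H(\zeta)+\zeta<\Psi^\star$, and set
$$
\rho'=\frac{\rho-\zeta}{1-2\zeta}<\rho,\qquad \gamma'=\frac{\gamma-\zeta/2}{1-\zeta}<\gamma,\qquad \eta_0'=\frac{\eta_0}{1-\zeta},\qquad \eta'=\frac{\eta}{1-\zeta}.
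$$
We claim that no prototype $T$ with $I(T)\le L$, $e_0(T)\le\eta_0'$ and $e(T)\le\eta'$ is hard for $(\gamma',\rho')$.

Given such a $T$, add for each input $x$ a twin $\bar x$ with the opposite label. Add $\bar x$ to $U(x)$, let $U(\bar x)=\{\bar x\}$, and extend $F$ by $F(\bar x)=F(x)$. With probability $\zeta$, independently of everything else, replace $X$ by its twin and $F$ by the constant classifier that is correct there.

The new prototype has $e_0\le\eta_0$ and $e\le\eta$. By the chain rule, its information is at most $H(\zeta)+(1-\zeta)I(T)+\zeta<\Psi^\star$. Hence it is not hard, and some independent random classifier meets $(\gamma,\rho)$ on it.

Let $r$ and $s$ be the robust and clean errors of this classifier, conditional on no replacement. Whenever it does not fail at $x$, it misclassifies $\bar x$. Thus
$$
(1-\zeta)r+\zeta(1-r)\le\rho,\qquad (1-\zeta)s+\zeta(1-r)\le\gamma .
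$$
The first inequality gives $r\le\rho'<1/2$, and the second then gives $s\le\gamma'$. Restricting the classifier to $T$ proves the claim.

**Step 2: multipliers.** Choose $\xi>0$ and $J$ with $2\xi+1/J<\min\{\gamma-\gamma',\rho-\rho'\}$, and fix a grid point $\lambda$. For $z\in[0,\infty)^3$, let $G(z)$ be the supremum of $v_\lambda(T)$ over prototypes with $(I,e_0,e)\le z$. This function is finite and nondecreasing.

It is also concave. Given two prototypes, form their disjoint union and select one component at random. Draw $X$ and the part of $F$ on that component jointly, and draw the other part of $F$ independently. Then $F$ is independent of the selection, and all of $I$, $e_0$, $e$ and $v_\lambda$ are averaged.

By Step 1, $G(L,\eta_0',\eta')\le\lambda\rho'+(1-\lambda)\gamma'$. Take a supergradient at this interior point, and increase its first coordinate by $\xi/L$. We obtain $A>0$, $\mu_0,\mu_1\ge0$ and $\nu\in\mathbb R$ such that
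$$
v_\lambda(T)\le\nu+A\,I(T)+\mu_0e_0(T)+\mu_1e(T)\quad\text{for all }T, \tag{5}
$$
$$
\nu+AL+\mu_0\eta_0'+\mu_1\eta'\le\lambda\rho'+(1-\lambda)\gamma'+\xi. \tag{6}
$$

Charge a model $\mu_1$ for failing at a point, and a further $\mu_0$ for misclassifying the point itself. For $P,W\ge0$ with $P+W\le1$, define
$$
\Gamma(P,W)=\nu-A\log\Big(P+(1-P-W)2^{-\mu_1/A}+W2^{-(\mu_0+\mu_1)/A}\Big).
$$

**Step 3: thresholds suffice.** We construct a nondecreasing $\sigma:[0,1]\to[0,1]$ such that, whenever $P+W\le1$,
$$
\sigma(P)+\sigma(W)\le1,\qquad \lambda(1-\sigma(P))+(1-\lambda)\sigma(W)\le\Gamma(P,W)+\xi. \tag{7}
$$

For an integer $M$, consider the inputs $x=(y,S,E)$, where $y\in\{0,1\}$ is the label and $S,E\subseteq[M]$ are disjoint. Model $j\in[M]$ outputs $1-y$ at $x$ if $j\in E$, and $y$ otherwise. Let $U(x)$ be the set of inputs at which all models in $S$ output $y$. This set contains $x$ and does not depend on $E$. It also contains $(1-y,\emptyset,S)$, so model $j$ fails at $x$ exactly when $j\notin S$.

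Take any distribution of $X$. Given $X$, let $F$ be model $j$ with probability proportional to $2^{-C_j/A}$, where $C_j$ is its charge at $X$. The information $I(T)$ is at most the expected Kullback–Leibler divergence of this conditional law from the uniform law. For each $X$, the sum of $\nu$, $A$ times this divergence, and the mean charge equals $\Gamma(|S|/M,|E|/M)$. Hence (5) gives
$$
v_\lambda(T)\le\mathbb E\,\Gamma(|S|/M,|E|/M).
$$

Since the distribution of $X$ was arbitrary, the minimax theorem provides a random classifier $f$ such that, at every input,
$$
\lambda\,\mathbb P[f\text{ fails at }x]+(1-\lambda)\,\mathbb P[f(x)\ne y]\le\Gamma(|S|/M,|E|/M).
$$
Average its law over permutations of $[M]$ and the exchange of the two labels. The probability that $f$ does not fail at $(y,S,E)$ then depends only on $|S|$. Call it $\sigma_{|S|}$. These numbers have three properties.

1. They are nondecreasing, because the attack set shrinks as $S$ grows.
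2. They satisfy $\sigma_l+\sigma_{M-l}\le1$, because $(1,\emptyset,S^c)$ lies in both $U(1,S,\emptyset)$ and $U(0,S^c,\emptyset)$.
3. They satisfy $\mathbb P[f(y,S,E)\ne y]\ge\sigma_{|E|}$, because $(y,S,E)\in U(1-y,E,\emptyset)$.

Set $\sigma(P)=\sigma_{\lfloor MP\rfloor}$. Since $\Gamma$ is uniformly continuous, (7) holds for large $M$.

**Step 4: the learner.** Return to the given class $\mathcal F$. Before sample $i$, give each model a weight proportional to $2^{-C/A}$, where $C$ is its total charge so far. Let $h$ be the resulting ensemble. Draw one uniform $V\in[0,1]$ and define
$$
f_i(x)=\begin{cases}1&\text{if }V<\sigma(h_1(x)),\\ 0&\text{if }V>1-\sigma(h_0(x)),\\ g(x)&\text{otherwise.}\end{cases}
$$
The first two cases are disjoint by (7). Since $\sigma$ is monotone, this is a two-threshold mixed classifier.

Let $P_i$ be the weight of the models that do not fail at $(x_i,y_i)$, and let $W_i$ be the weight of those that misclassify $x_i$. Then $f_i$ fails there with probability at most $1-\sigma(P_i)$, and does harm with probability at most $\sigma(W_i)$. Sample $i$ multiplies the total unnormalized weight by $2^{(\nu-\Gamma(P_i,W_i))/A}$.

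With probability $1-o(1)$, uniformly over tasks, $f^\star$ misclassifies at most $\eta_0'n$ samples and fails on at most $\eta'n$. On this event, comparison with the weight of $f^\star$, together with (6) and (7), gives
$$
\lambda\hat\rho+(1-\lambda)\hat\gamma\le\frac1n\sum_i\Gamma(P_i,W_i)+\xi\le\nu+\frac{AB}{n}+\mu_0\eta_0'+\mu_1\eta'+\xi\le\lambda\rho'+(1-\lambda)\gamma'+2\xi .
$$
Lemma 3, applied to $(\gamma'+2\xi,\rho'+2\xi)$, concludes the proof. ∎

## Appendix B. Proof of Theorem 3

**Upper bound.** Before sample $i$, use the uniform ensemble of the models that have not yet failed. Almost surely $f^\star$ never fails, so $P_i\ge2^{-B}$ and $\sum_i\log(1/P_i)\le B$. Output the mixed classifier from a uniformly random stage $i$. Its expected robust error is the expected fraction of stages $i$ whose classifier fails on sample $i$, and likewise for harm.

For $\gamma>0$, put $r=\rho/\gamma$, $\theta=1/(2\sqrt r)$ and $t=1-\theta$. By Lemma 1, the number of failures is at most
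$$
\frac{B}{-\log(1-\theta)}\le2B\sqrt r ,
$$
and the number of harms is at most $B/\log(1/\theta)=2B/\log(4r)$. Since $\log(2r)\le2\sqrt r$, any $n\ge4B/(\gamma\log(2r))$ meets both targets.

Alternatively, take $1-2^{-B}<t<1$. Lemma 1 then excludes harm almost surely. Each failure has $P_i<1$ and removes at least one model, so there are fewer than $2^B$ failures. Thus $n\ge2^B/\rho$ also suffices.

**Lower bound.** Put $\tau=\min\{B,\lfloor\log(2\rho/\gamma)\rfloor\}\ge1$, with $\tau=B$ if $\gamma=0$. Let $m=2^\tau$, $k=\lfloor B/\tau\rfloor$ and $a=7\rho$. Use the linear classifiers $g$ and $f_j$, $j\in[m]^k$, from the proof of Theorem 1.

In task $j$, the input is the origin with label 0 with probability $1-a$. Otherwise, draw a position $(b,l)\in[k]\times[m]$ uniformly and set $y=\mathbb I(l=j_b)$. The input then has $3k\epsilon$ in position $(b,l)$, $\epsilon y$ in the last coordinate, and zeros elsewhere. Thus $R_0(g)=R_U(f_j)=0$.

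Draw $j$ uniformly, and suppose that $n\le km/(6a)$. For a fresh position $(b,l)$, let $q$ be the posterior probability that its label is 1. The two possible inputs at this position are at distance $\epsilon$. A classifier that separates them fails under either label. One that does not is wrong with probability at least $\min\{q,1-q\}$. Hence the conditional contribution to $R_U+(m-1)R_0$ is at least
$$
\min\big\{1,\ m\min\{q,1-q\}\big\}.
$$

Let $l'$ be the cyclic successor of $l$ in $[m]$. With probability at least $1-3na/(km)\ge1/2$, none of the positions $(b,l)$, $(b,l')$ and $(b,j_b)$ occurs in the sample. In that case, $j_b$ is uniform over the unseen positions of block $b$, of which there are at least two. So $1/m\le q\le1/2$, and the contribution is at least 1.

Since $m\gamma\le2\rho$, it follows that
$$
\mathbb E\big[R_U(\hat f)+(m-1)R_0(\hat f)\big]\ge a/2>3\rho\ge\rho+(m-1)\gamma .
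$$
Therefore $N(B)>km/(42\rho)$. If $\tau=B$, this bound equals $2^B/(42\rho)$. Otherwise, $m>\rho/\gamma$ and $k\ge B/(2\tau)$, so it is at least $B/(84\gamma\log(2\rho/\gamma))$. In both cases $N(B)\ge N_0/84$. ∎
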